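# An elementary proof of outer-loop stability for close formation flight inside the flight envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the outer-loop stability theorem of Zhang and Liu for close formation flight. The setting is their design error model, with an ideal inner loop, constant disturbances, an exactly estimated wake, and a regular forward-moving reference. Their tacit requirement that the flight stay away from the singularities of the model and controller is made explicit. One cross term in the energy shows that the compensated errors decay exponentially for all positive gains. Positivity of the airspeed then bounds the remaining states. A second energy identity shows that each command filter error is ultimately of the order of its inverse natural frequency, when the other parameters are fixed. Barbălat's lemma, the Routh–Hurwitz criterion, and singular perturbation theory are not needed.

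## Nomenclature

| Symbol | Meaning |
|---|---|
| $V,\gamma,\chi$ | Speed, flight path angle, heading angle |
| $\widehat V_f,\widehat\gamma_f,\widehat\chi_f$ | The same quantities for the follower's ground velocity |
| $\mathbf W=(W_x,W_y,W_z)$ | Wake velocity |
| $e_x,e_y,e_z$ | Longitudinal, lateral, and vertical position errors |
| $\xi_x,\xi_z$ | Auxiliary signals |
| $\widetilde d_i$ | Disturbance estimation errors |
| $K_i,c_i,\mathcal T_i$ | Control gains and observer time constants |
| $\omega_i,\zeta_i$ | Filter natural frequencies and damping ratios |
| Subscripts $f,r,d,c$ | Follower, reference, desired, command |

## I. Introduction

An aircraft that flies in the upwash behind another can save fuel, but only while it holds its relative position to a small fraction of a wing span [2]. The wake that supplies this benefit also disturbs the follower, so a formation controller needs a guarantee on its position error.

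Zhang and Liu [1] designed such a controller by combining command filtered backstepping [3] with disturbance observers, continuing their work in [4]. Their main result, Theorem 1 of [1], concerns the outer loop. It states that the lateral error vanishes, and that the longitudinal and vertical errors approach auxiliary signals whose size can be tuned. A related design in [5] reduces each aircraft to a double integrator, but it uses a different controller. We know of no proof of Theorem 1 other than the authors' own.

That proof uses three matrix tests, two applications of Barbălat's lemma, a Routh–Hurwitz test, and a filter lemma based on singular perturbations. Three of its steps are also incomplete:

- The three matrices are positive definite only if $\mathcal T_\chi<2K_\chi$, $\mathcal T_V<4K_V$, and $\mathcal T_\gamma<4K_\gamma$. The theorem allows all positive values.
- The Routh–Hurwitz test is applied to a time-varying matrix, whose eigenvalues do not decide stability [6, Sec. 4.6].
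- The filter lemma needs bounds on the derivatives of the filter inputs. These inputs depend on the filter outputs, and the bounds are not established.

This paper replaces those tools by three scalar estimates, which also close the three gaps. The first adds a cross term to the energy of [1]. This is a standard way to make a Lyapunov function strict [7], and the closest constructions are those for unicycles in [8, 9]. The second tests the speed filter against a positive weight, a familiar device for nonnegative solutions of differential equations. The third uses the sum of the two classical energies of a damped oscillator, those of the phase plane and the Liénard plane. The contribution is the use of these devices to obtain every conclusion of the theorem. As in [1], the result concerns flights that remain where the controller is defined, and invariance of that region is not claimed.

Section II states two lemmas, and Section III sets out the closed loop. The theorem is proved in Section IV. Section V examines two points of its interpretation, and Section VI concludes. The lemmas are proved in the appendices.

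## II. Preliminaries

Signals are locally Lipschitz on $[0,\infty)$, and differential relations hold almost everywhere. The letters $C$ and $k$ denote positive constants that may change from line to line, and $\mathcal O(h)$ is a quantity bounded in magnitude by $Ch$.

A command filter with input $S_d$ and output $S_c$ is

$$
\omega^{-2}\ddot S_c+2\zeta\omega^{-1}\dot S_c+S_c=S_d,\qquad \zeta>0,\quad \omega\ge\omega_0>0. \tag{1}
$$

Its state is $(S_c,\dot S_c/\omega)$. In the time variable $\omega t$ it is a fixed stable linear system, so

$$
|S_c|+|\dot S_c|/\omega\le C\left(1+\|S_d\|_\infty\right). \tag{2}
$$

Here and in both lemmas, the constants depend only on $\zeta$, $\omega_0$, the constants in the hypotheses, and a bound on the initial state. They do not depend on $\omega$.

**Lemma 1.** *Let $K>0$, $0<m\le a(t)\le1$, and $V(t)\ge0$. If (1) holds and*

$$
\dot x=aV+\mathcal O(1),\qquad S_c=V+\mathcal O(1),\qquad S_d=-Kx/a+\mathcal O(1), \tag{3}
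$$

*then $x=\mathcal O(1)$.*

**Lemma 2.** *Let (1) hold, and let $S_c$ and a Lipschitz signal $S_*$ stay in a bounded interval $I$. Suppose that $S_c-S_d=f(S_c,t)+\mathcal O(e^{-kt})$, where $f$ is Lipschitz on $I\times[0,\infty)$ and*

$$
f(S_*(t),t)=0,\qquad (s-S_*(t))\,f(s,t)\ge k\,(s-S_*(t))^2\quad (s\in I). \tag{4}
$$

*Then $|S_c-S_d|\le C(e^{-kt}+1/\omega)$.*

The simplest case of Lemma 2 is a bounded Lipschitz input, with $S_*=S_d$ and $f(s,t)=s-S_d(t)$.

## III. Formulation of the closed-loop error dynamics

The follower's ground velocity is its air velocity plus the wake velocity:

$$
\widehat V_f\,\mathbf n(\widehat\gamma_f,\widehat\chi_f)=V_f\,\mathbf n(\gamma_f,\chi_f)+\mathbf W,\qquad
\mathbf n(\gamma,\chi)=(\cos\gamma\cos\chi,\ \cos\gamma\sin\chi,\ -\sin\gamma). \tag{5}
$$

Let $e_\chi=\widehat\chi_f-\chi_r$, regarded as an angle and represented in $(-\pi,\pi]$. Write

$$
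a=\cos\widehat\gamma_f,\qquad v=V_r\cos\gamma_r,\qquad \Omega=\dot{\widehat\chi}_f,\qquad P=v\cos e_\chi-K_xe_x.
$$

The desired speed and flight path angle are

$$
V_d=\frac Pa-\widehat V_f+V_f,\qquad
\gamma_d=\arcsin\frac{K_ze_z+V_r\sin\gamma_r+W_z}{V_f}. \tag{6}
$$

Two filters (1), with parameters $(\zeta_V,\omega_V)$ and $(\zeta_\gamma,\omega_\gamma)$, turn them into $V_c$ and $\gamma_c$. The auxiliary signals obey

$$
\dot\xi_x=-K_x\xi_x+a(V_c-V_d),\qquad
\dot\xi_z=-K_z\xi_z+V_f(\sin\gamma_d-\sin\gamma_f). \tag{7}
$$

Put $\varepsilon_x=e_x-\xi_x$, $\varepsilon_z=e_z-\xi_z$, $e_V=V_f-V_c$, $e_\gamma=\gamma_f-\gamma_c$, and $H=\sqrt{1+\varepsilon_x^2+e_y^2}$. The position error model, Eq. (22) of [1], is

$$
\begin{aligned}
\dot e_x&=a\widehat V_f-v\cos e_\chi+\Omega e_y,\\
\dot e_y&=v\sin e_\chi-\Omega\varepsilon_x,\\
\dot e_z&=-V_f\sin\gamma_f+W_z+V_r\sin\gamma_r.
\end{aligned} \tag{8}
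$$

The exact kinematics have a further term $-\Omega\xi_x$ in $\dot e_y$. The theorem of [1] is stated for the model (8), and so is the theorem below.

With an ideal inner loop, Eqs. (15)–(17) of [1] give

$$
\begin{aligned}
\dot e_V&=-K_Ve_V-c_Va\,\varepsilon_x/H-\widetilde d_V,\\
\dot e_\gamma&=-K_\gamma e_\gamma-\widetilde d_\gamma,\\
\dot e_\chi&=-K_\chi\phi(e_\chi)-c_\chi v\,e_y\cos(e_\chi/2)/H-\widetilde d_\chi.
\end{aligned} \tag{9}
$$

The heading feedback is printed as $\phi(e)=e$ in Eq. (17) of [1] and as $\phi(e)=\sin(e/2)$ in its Eq. (19). Both are covered here, since both satisfy $|\phi(e)|\le|e|$ and $\phi(e)\sin(e/2)\ge e^2/\pi^2$ on $[-\pi,\pi]$.

**Assumption 1.** The wake is constant and exactly estimated. The lumped disturbances are constant, and the observer errors satisfy

$$
\dot{\widetilde d}_i=-\widetilde d_i/\mathcal T_i,\qquad i\in\{V,\gamma,\chi\}. \tag{10}
$$

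This is the form in which [1] uses its Assumptions 2–4 and its observers. Equation (10) is its Eq. (24).

**Assumption 2.** The signals $V_r,\dot V_r,\dot\gamma_r,\dot\chi_r$ are bounded, and $v$ is bounded below by a positive constant.

These properties are used in [1] to bound $\ddot e_\chi$ and to divide by $v$.

**Assumption 3 (flight envelope).** The solution exists for all $t\ge0$, and for some $m>0$,

$$
V_f,\quad \widehat V_f,\quad \cos\gamma_f,\quad \cos\widehat\gamma_f,\quad \cos\gamma_d,\quad \cos(\widehat\chi_f-\chi_f)\ \ge\ m.
$$

These quantities are the denominators, and the cosines of the arcsines, in the follower's model and the desired signals of [1]. The assumption is not listed there, but some such restriction is unavoidable. For instance, $\gamma_d$ is undefined when $|e_z|$ is large relative to $V_f/K_z$. No upper bound on the speed is assumed.

## IV. Stability of the outer-loop formation control

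Let $\mathbf X=(\varepsilon_x,e_y,\varepsilon_z,e_V,e_\gamma,e_\chi,\widetilde d_V,\widetilde d_\gamma,\widetilde d_\chi)$. From now on, constants may depend on the bounds in Assumptions 1–3, on a bound for the initial state, and on the control parameters other than $\omega_V$ and $\omega_\gamma$. Any dependence on a frequency is stated.

**Theorem 1.** *Consider the closed loop (5)–(10) under Assumptions 1–3. Let all control parameters be positive, with $K_x<2\zeta_V\omega_V$ and $K_z<2\zeta_\gamma\omega_\gamma$.*

1. *The error system is stable, with $|\mathbf X(t)|\le C|\mathbf X(0)|e^{-kt}$. In particular, $e_x-\xi_x\to0$, $e_z-\xi_z\to0$, and $e_y\to0$.*

2. *The signals $e_x,e_z,\xi_x,\xi_z,V_f,V_c,V_d$ are $\mathcal O(1)$. If $\xi_x(0)=\xi_z(0)=0$, then at all times*
$$
|\xi_x|\le\frac{\|V_c-V_d\|_\infty}{K_x},\qquad
|\xi_z|\le\frac{\|V_f\|_\infty\|\sin\gamma_d-\sin\gamma_f\|_\infty}{K_z}. \tag{11}
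$$

3. *There are $C_V,k_V>0$ independent of $\omega_V$, and $C_\gamma,k_\gamma>0$ independent of $\omega_\gamma$, such that*
$$
|V_c-V_d|\le C_V\Big(e^{-k_Vt}+\frac1{\omega_V}\Big),\qquad
|\gamma_f-\gamma_d|\le C_\gamma\Big(e^{-k_\gamma t}+\frac1{\omega_\gamma}\Big). \tag{12}
$$
*Each pair may depend on the other frequency. Consequently,*
$$
\limsup_{t\to\infty}|e_x|=\limsup_{t\to\infty}|\xi_x|\le\frac{C_V}{K_x\omega_V},\qquad
\limsup_{t\to\infty}|e_z|=\limsup_{t\to\infty}|\xi_z|\le\frac{C_\gamma\|V_f\|_\infty}{K_z\omega_\gamma}. \tag{13}
$$

*Proof.* **Step 1: decay of the errors.** Substituting (6) and (7) into (8) gives

$$
\dot\varepsilon_x=-K_x\varepsilon_x+ae_V+\Omega e_y,\qquad \dot\varepsilon_z=-K_z\varepsilon_z.
$$

Thus $(\varepsilon_z,e_\gamma,\widetilde d_\gamma)$ solves a constant triangular linear system with negative diagonal, and it decays exponentially. For the other components, put $\mathbf r=(\varepsilon_x,e_V,e_\chi,\widetilde d_V,\widetilde d_\chi)$ and

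$$
E=H-1+\frac{e_V^2}{2c_V}+\frac8{c_\chi}\sin^2\frac{e_\chi}4+N\big(\widetilde d_V^2+\widetilde d_\chi^2\big).
$$

This is the horizontal part of the energy in [1], with a free weight $N$. It takes the same value at $e_\chi=\pm\pi$, so it is locally Lipschitz in time. The coupling terms cancel in its derivative:

$$
\dot E=-\frac{K_x\varepsilon_x^2}H-\frac{e_V}{c_V}\big(K_Ve_V+\widetilde d_V\big)
-\frac2{c_\chi}\sin\frac{e_\chi}2\,\big(K_\chi\phi(e_\chi)+\widetilde d_\chi\big)
-2N\Big(\frac{\widetilde d_V^2}{\mathcal T_V}+\frac{\widetilde d_\chi^2}{\mathcal T_\chi}\Big).
$$

For large $N$, Young's inequality gives $\dot E\le-k|\mathbf r|^2/H$. Hence $H$ and $\mathbf r$ are bounded, and so are $\dot e_\chi$ and $\Omega=\dot e_\chi+\dot\chi_r$. Since $H-1=(\varepsilon_x^2+e_y^2)/(H+1)$, the energy lies between two positive multiples of $|\mathbf r|^2+e_y^2$.

Only $e_y$ is missing from the dissipation. By (8), (9), and $\cos e\cos(e/2)=1+\mathcal O(|e|)$,

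$$
\dot e_y=\mathcal O(|\mathbf r|),\qquad \frac d{dt}\sin e_\chi=-\frac{c_\chi v}H\,e_y+\mathcal O(|\mathbf r|).
$$

Therefore $\frac d{dt}(e_y\sin e_\chi)\le-ke_y^2+C|\mathbf r|^2$. For small $\delta>0$, the function $\mathbb V=E+\delta e_y\sin e_\chi$ is still comparable to $|\mathbf r|^2+e_y^2$, and

$$
\dot{\mathbb V}\le-k\big(|\mathbf r|^2+e_y^2\big). \tag{14}
$$

So $\mathbb V$ decays exponentially, which proves part 1.

**Step 2: boundedness.** The gain inequalities supply the lower bounds $\omega_0=K_x/(2\zeta_V)$ and $\omega_0=K_z/(2\zeta_\gamma)$ for the two filters. Since $|\widehat V_f-V_f|\le|\mathbf W|$, Step 1 together with (6) and (8) gives

$$
\dot e_x=aV_f+\mathcal O(1),\qquad V_c=V_f+\mathcal O(1),\qquad V_d=-K_xe_x/a+\mathcal O(1).
$$

Lemma 1 bounds $e_x$, and hence $\xi_x$ and $V_d$. Then (2) bounds $V_c$, and hence $V_f$. Variation of constants in (7) bounds $\xi_z$ and gives (11). Finally, $e_z=\varepsilon_z+\xi_z$ is bounded. This proves part 2.

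**Step 3: filter errors.** First fix $\omega_V$. By (2), $\dot V_f=\dot V_c+\dot e_V$ is bounded independently of $\omega_\gamma$. Differentiating (6) gives

$$
V_f\cos\gamma_d\;\dot\gamma_d=K_z\dot e_z+\frac d{dt}(V_r\sin\gamma_r)-\dot V_f\sin\gamma_d,
$$

so the same is true of $\dot\gamma_d$. The simplest case of Lemma 2 and the decay of $e_\gamma$ give the second bound in (12).

Now fix $\omega_\gamma$ instead. Let $w_1$ and $w_2$ be the horizontal wake components along and across the direction $\widehat\chi_f$. The signals $P,w_1,w_2$ are bounded and Lipschitz by Steps 1 and 2. So is $\gamma_f=\gamma_c+e_\gamma$, by (2) and $|\gamma_d|\le\pi/2$. None of these bounds involves $\omega_V$.

By (5), the horizontal ground speed $a\widehat V_f\ge m^2$ equals $g(V_f,t)$, where

$$
g(s,t)=w_1+\sqrt{s^2\cos^2\gamma_f-w_2^2}.
$$

At $s=V_f$ the root equals $V_f\cos\gamma_f\cos(\widehat\chi_f-\chi_f)\ge m^3$. We therefore use this formula only for $s\ge(m^6+w_2^2)^{1/2}/\cos\gamma_f$, and continue $g$ to smaller $s$ with slope one. Then $m\le\partial_sg\le C$, and $g$ is Lipschitz in $t$ for bounded $s$. It follows that $g(S_*,t)=P(t)$ defines a bounded Lipschitz signal $S_*$.

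Equations (5) and (6) give $V_f-V_d=(a\widehat V_f-P)/a=f(V_f,t)$, where

$$
f(s,t)=\big(g(s,t)-P\big)\sqrt{1+\Big(\frac{s\sin\gamma_f-W_z}{\max\{g(s,t),m^2\}}\Big)^2}.
$$

This function is Lipschitz for bounded $s$. It satisfies (4), because $\partial_sg\ge m$ and the last factor is at least one. Moreover, $V_c-V_d=f(V_c,t)+\mathcal O(|e_V|)$. Lemma 2 now gives the first bound in (12). Inserting (12) into (7) and using part 1 gives (13). ∎

Step 1 uses none of the margins in Assumption 3. Step 2 uses only $V_f\ge0$ and $a\ge m$, and the latter is also needed in [1] to bound $1/a$. The remaining margins replace the unproved premise of [1] that $\dot V_d$ and $\dot\gamma_d$ have frequency-independent bounds. If that premise is granted, they can be dropped, and (12) follows at once from the simplest case of Lemma 2.

Both ultimate bounds can be made small together, for flights that satisfy the assumptions with the same constants. The bound on $V_f$ in Step 2 does not involve $K_z$, and (7) gives $\limsup|e_z|\le2\|V_f\|_\infty/K_z$. One may therefore choose $K_z$ large, then any admissible $\omega_\gamma$, and finally $\omega_V$ large.

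## V. Verification of two conventions

This section is not needed for the proof. It shows that two conventions used above cannot simply be removed.

### A. The heading error is an angle

Suppose that $e_\chi$ ranges over the real line and $\phi(e)=e$. Take straight flight with constant $v>2\pi K_\chi/c_\chi$. The error system then has an equilibrium with $e_\chi=2\pi$, $e_y/H=2\pi K_\chi/(c_\chi v)$, and all other components of $\mathbf X$ zero. The conclusion $e_y\to0$ would be false.

For $\phi(e)=\sin(e/2)$, the three limits in part 1 do hold with a real-valued $e_\chi$. In Step 1, replace both $e_\chi$ in $\mathbf r$ and $\sin e_\chi$ in $\mathbb V$ by $\sin(e_\chi/2)$. The same computation gives (14) with $\mathbb V$ bounded. Thus $|\mathbf r|^2+e_y^2$ is integrable and Lipschitz, and it tends to zero.

### B. The constants may depend on the other frequency

The constant $C_V$ cannot be independent of both frequencies. Consider

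$$
V''+2\zeta V'+V=1/\cos\gamma,\qquad \gamma''+2\zeta\gamma'+\gamma=\arcsin(1/V). \tag{15}
$$

At the equilibrium $(\sqrt2,\pi/4)$, the characteristic equation is $(s^2+2\zeta s+1)^2+1=0$. For $\zeta=1/2$ its roots are $\pm i$ and $-1\pm i$, and $\operatorname{Re}(ds/d\zeta)=-4/5$ at $s=i$.

Hopf's theorem [10] applies to a smooth family of systems when a simple pair of nonzero eigenvalues crosses the imaginary axis transversally and no other eigenvalue lies on that axis. It gives nonconstant periodic solutions arbitrarily near the equilibrium, at parameters arbitrarily near the critical one. Fix such a solution of (15) and its $\zeta$. Then $V-1/\cos\gamma\not\equiv0$, since otherwise $V$ and $\gamma$ would be constant.

Take zero wake, zero headings, $\zeta_V=\zeta_\gamma=\zeta$, and $\omega_V=\omega_\gamma=\omega$. Set $V_f=V_c=V(\omega t)$ and $\gamma_f=\gamma_c=\gamma(\omega t)$. Define the reference through $v$ and $h=V_r\sin\gamma_r$ by

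$$
\dot v=K_x(V_f\cos\gamma_f-v),\qquad \dot h=K_z(V_f\sin\gamma_f-h),\qquad v(0)=h(0)=1.
$$

Substitution shows that $\mathbf X=0$, $e_x=\xi_x=(v-1)/K_x$, and $e_z=\xi_z=(1-h)/K_z$ solve the closed loop. Assumptions 1–3 hold with constants independent of $\omega$, and the gain inequalities hold for large $\omega$. Yet $\limsup|V_c-V_d|$ is a positive number independent of $\omega$.

## VI. Conclusions

The outer-loop theorem of [1] has been proved for its design error model, under Assumptions 1–3 and over its whole range of gains. The proof consists of a cross term, a weighted integration by parts, and an oscillator energy. It also gives exponential decay of the compensated errors, and it derives the filter estimates within the closed loop. Which initial states keep the aircraft inside the flight envelope is a separate question, addressed neither here nor in [1].

## Appendix A: Proof of Lemma 1

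Let $p(s)=s^2/\omega^2+2\zeta s/\omega+1$ and $\kappa=\omega_0\min\{\zeta,1/(2\zeta)\}$. The numbers $b_0=p(-\kappa)$ and $b_1=p'(-\kappa)$ are nonnegative and bounded uniformly in $\omega\ge\omega_0$. Multiply (1) at time $t-\tau$ by $\tau e^{-\kappa\tau}$, integrate by parts, and use $S_c=V+\mathcal O(1)$:

$$
\int_0^t\tau e^{-\kappa\tau}S_d(t-\tau)\,d\tau
=\frac{V(t)}{\omega^2}+\int_0^t(b_1+b_0\tau)e^{-\kappa\tau}V(t-\tau)\,d\tau+\mathcal O(1). \tag{16}
$$

Note also that $\dot x\ge-C$, because $V\ge0$.

*Lower bound.* On $[0,1]$ we have $x\ge-C$. It remains to bound $M$ whenever $t\ge1$ and $x(t)=\min_{[0,t]}x=-M<0$. Integrating the first relation in (3) gives

$$
\big[x(t-\tau)+M\big]+m\int_{t-\tau}^tV\le C\tau\qquad(0\le\tau\le t).
$$

Both terms on the left are nonnegative, so each is at most $C\tau$. The bound on the second gives $V(t)\le C$ as $\tau\to0$. Splitting into unit intervals, it also bounds the integral on the right of (16) by $C\sum_{j\ge0}(j+1)^2e^{-\kappa j}$. The bound on the first gives $S_d(t-\tau)\ge KM-C(1+\tau)$. Hence (16) yields $KM\int_0^1\tau e^{-\kappa\tau}d\tau\le C$, so $M\le C$.

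*Upper bound.* The lower bound on $x$ gives $S_d\le C$, while the right side of (16) is at least $-C$. Together these give

$$
\int_0^t\tau e^{-\kappa\tau}|S_d(t-\tau)|\,d\tau\le C.
$$

Apply this at time $t+2$ and keep only $1\le\tau\le2$. Then $\int_t^{t+1}|S_d|\le C$, so $\int_t^{t+1}|x|\le C$ by (3). Since $\dot x\ge-C$, the value $x(t)$ exceeds $\int_t^{t+1}x$ by at most a constant. ∎

## Appendix B: Proof of Lemma 2

Put $u=S_c-S_*$, $y=\dot S_c/\omega$, and $\eta=S_c-S_d-f$, where $f$ stands for $f(S_c,t)$. Then

$$
\dot u=\omega y+\mathcal O(1),\qquad \dot y=-\omega(2\zeta y+f+\eta).
$$

Define

$$
L=y^2+(y+2\zeta u)^2+4\int_{S_*}^{S_c}f(s,t)\,ds.
$$

By (4) and the Lipschitz bound on $f$, the function $L$ is comparable to $u^2+y^2$, and the integral has derivative $\omega yf+\mathcal O(|u|)$. The terms in $yf$ cancel, leaving

$$
\dot L=-4\zeta\omega\,(y^2+uf)+\mathcal O\big((1+\omega|\eta|)\sqrt L\big).
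$$

By (4) and Young's inequality, there is a constant $\lambda>0$ with

$$
\dot L\le-\lambda\omega L+C\omega\big(\omega^{-2}+\eta^2\big).
$$

Decrease the decay rate $k$ of $\eta$ so that $4k\le\lambda\omega_0$. Integration then gives $L\le C(e^{-2kt}+\omega^{-2})$. Since $|S_c-S_d|\le C|u|+|\eta|$, the lemma follows. ∎
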